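\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{assumption}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[The accuracy exponent of moral hazard]{Competition for an Exclusive Agent: grid search has the optimal accuracy exponent under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the time needed to solve a moral hazard problem, or the game in which two Principals compete for an exclusive Agent, grows with the required accuracy. The Agent has a fixed, efficiently computable, risk-averse utility function, wages are bounded, and effort has a fixed dimension $k$. The cost of effort and the probabilities of the finitely many outcomes are polynomials given as input. We compute an $\eps$-optimal contract (when hiring is profitable) and an $\eps$-Nash equilibrium, both exactly incentive compatible, in time $\eps^{-k}$ times a polynomial in the input length and $\log(1/\eps)$. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), the exponent $k$ cannot be lowered. This holds separately for exponential, logarithmic and CRRA utilities, among others, even with a quadratic cost and strictly monotone likelihood ratios. If the Agent follows every recommendation that is optimal up to $\eps$, the best exponent for the contracting problem is $k/2$, under the same hypothesis.
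\end{abstract}

\maketitle

\section{Introduction}

\textbf{The Principal-Agent problem.} A risk-neutral Principal (she) hires a risk-averse Agent (he), whose hidden effort $a\in[0,1]^k$ costs him $c(a)$ and produces the output $x_j$ with probability $p_j(a)$, for $j\in\{1,\dots,n\}$. She chooses a wage $w_j$ for each output. If $u$ is his utility function and $R$ his reservation utility, her problem is
\begin{equation}\label{e:PA}\tag{$PA$}
\begin{array}{cl}
\displaystyle\operatorname*{maximize}_{w,\,a} & \sum_j p_j(a)(x_j-w_j)\\[0.15cm]
{\scriptstyle\text{subject to}} & \sum_j p_j(a)u(w_j)-c(a)\ge R,\\[0.15cm]
& a\in\argmax_{b}\ \sum_j p_j(b)u(w_j)-c(b).
\end{array}
\end{equation}
This is the model of \cite{Mirrlees,Holmstrom,GH}. Grossman and Hart \cite{GH} observed that, once $a$ is fixed, the problem is convex in the utilities $u(w_j)$. What remains is a nonconvex search over $a$. The first-order approach \cite{Rogerson,Jewitt} simplifies the problem under restrictions on the data. Renner and Schmedders \cite{RS} removed those restrictions for polynomial and rational data, by reformulating \eqref{e:PA} as a single nonconvex program.

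\subsection*{Two Principals and the cost of accuracy}

Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido \cite{BHM} consider two Principals who compete for the exclusive services of one Agent. They locate the Nash equilibria through the sign changes of the two value functions, which they approximate by bisection and by Newton's method. Few iterations are needed, but each one requires a global solution of \eqref{e:PA}. In \cite{BHM} this step is carried out by a multistart local method on the reformulation of \cite{RS}, and its error limits the accuracy of the equilibrium. This raises the question of how much time an accuracy $\eps$ really requires.

We answer it for polynomial data and every fixed $k$, under Assumption~\ref{ass:u} on the utility function and the wages. Let $N$ be the length of the input, which includes the outcomes and the coefficients of the polynomials.
\begin{itemize}[leftmargin=2em]
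\item An $\eps$-Nash equilibrium, and an $\eps$-optimal solution of \eqref{e:PA} when its value is nonnegative, can be found by a grid search in time $\eps^{-k}\poly(N,\log(1/\eps))$ (Theorem~\ref{teo:upper}).
\item Under SETH, for no $\tau>0$ can one approximate the value, or even name the Principal who hires the Agent, in time $\eps^{-k+\tau}\poly(N)$ (Theorem~\ref{teo:lower}). The hard instances have quadratic cost, full support and strictly monotone likelihood ratios.
\item If the incentive constraint in \eqref{e:PA} may be violated by $\eps$, the two bounds for \eqref{e:PA} hold with $k/2$ in place of $k$.
\end{itemize}

The exponent $k$ is twice what one might expect. A smooth function of $k$ variables is maximized within $\eps$ on a grid of $O(\eps^{-k/2})$ points, and Vavasis \cite{Vavasis} obtained the same rate for quadratic programs with $k$ nonconvex directions. The doubling is caused by exact incentive compatibility. Suppose that a deviation gives the Agent a gain of order $\eps^2$ and lowers the Principal's profit by $\eps$. If the only signal that can be used against it has strength $\eps$, then deterring it takes a bonus of order $\eps$. The Principal thus loses an amount of order $\eps$ whether she deters the deviation or not. We build a technology in which this happens at about $\eps^{-k}$ efforts simultaneously, except at those that encode a satisfying assignment of a given Boolean formula.

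\subsection*{Related literature}

Solution methods that do not require the first-order approach are given in \cite{RS,KR,AW}. The complexity of contracts has been studied with exponentially many outcomes \cite{DRT} and with continuous effort of unbounded dimension \cite{KLW}. Polynomial bilevel programs are $\Sigma_2^p$-hard when the dimension of the lower level is unbounded \cite{BLPV}. In our setting both the Agent's problem and the convex program attached to one effort can be approximated to high accuracy in polynomial time. We know of no earlier result that identifies the accuracy exponent of \eqref{e:PA}, even for $k=1$.

The algorithm combines known ideas. It uses the convexity found in \cite{GH} and a risk-averse version of the passage from approximate to exact incentive compatibility of D\"utting, Roughgarden and Talgam-Cohen \cite[Proposition~A.4]{DRT}. Continuous actions are discretized under relaxed incentive constraints, in a different model, in \cite{BCC}.

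The lower bound starts from the NP-hardness of problems with one nonconvex direction, due to Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}; see also \cite{SC} for bilevel programs with one upper-level variable. From these works we take the idea of storing a truth assignment in one number, and from \cite{Matsui} that of linearizing its square. Our identity for the square is a variant of the folding used in \cite{Yarotsky}. Such an encoding separates satisfiable from unsatisfiable formulas only by the square of the mesh, so it cannot give an exponent above $k/2$. The new ingredients are the amplification of this gap through incentive constraints, the cancellation of the risk premium for a general utility function, and the realization of both with monotone likelihood ratios.

\subsection*{Overview of the paper}
Section~\ref{sec:model} contains the model, the algorithm and the lower bounds. The latter rest on a reduction that is constructed in Section~\ref{sec:hard}. Section~\ref{sec:conclusion} concludes. The appendices contain two perturbation lemmas and the encoding of Boolean formulas.

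\section{The competition model and its approximate equilibria}\label{sec:model}

We fix an integer $k\ge1$, the effort set $A=[0,1]^k$, a wage interval $W=[w_-,w_+]$ with $w_-<0<w_+$, a rational $\theta\in\left]0,w_+\right[$, and a utility function $u$, which is the same for both employers.

\begin{assumption}\label{ass:u}
The function $u\colon W\to\R$ is continuous, concave and strictly increasing. It is of class $C^2$ near $0$, with $u(0)=0$, $u'(0)=1$ and $u''(0)<0$. The interval $I:=u(W)=[v_-,v_+]$ has rational endpoints. The inverse $h:=u^{-1}$ is $L$-Lipschitz, and it can be evaluated at a rational point within $\eta$ in time polynomial in the length of the point and $\log(1/\eta)$.
\end{assumption}

The exponential, logarithmic and strictly concave CRRA functions of \cite{BHM}, with rational parameters, satisfy this assumption on suitable compact intervals, after a translation of wealth and an affine change of utility units. We extend $h$ to a convex, nondecreasing, $L$-Lipschitz function on $\R$, with slope $0$ to the left of $I$ and slope $L$ to its right, where $L\ge1$ is taken rational. The letter $C$ denotes positive constants that depend only on $(k,u,W,\theta)$ and may change from line to line, and $\|\cdot\|$ is the maximum norm.

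A \emph{technology} consists of rational outputs $x_1<\dots<x_n$ in $[w_-,w_+-\theta]$ and polynomials $p_1,\dots,p_n,c$ with rational coefficients such that, on $A$, $p(a)$ is a probability vector and $0=c(0)\le c(a)\le1$. Polynomials are written densely, so that $n$ and the degrees are at most the input length $N$. We describe a contract by the vector $v\in I^n$ of utilities that it pays, and apply scalar functions to vectors coordinatewise. Set
\[
U(v,a):=p(a)\cdot v-c(a),\qquad \Pi(v,a):=p(a)\cdot(x-h(v)),\qquad \Psi(v):=\max_{b\in A}U(v,b),
\]
and, for $\rho\ge0$,
\begin{align*}
\Sigma^\rho&:=\{(v,a)\in I^n\times A:\ U(v,a)\ge\Psi(v)-\rho\},\\
V^\rho(R)&:=\sup\{\Pi(v,a):\ (v,a)\in\Sigma^\rho,\ U(v,a)\ge R\}.
\end{align*}
Then $\Sigma:=\Sigma^0$ is the set of incentive compatible pairs and $V:=V^0$ is the value of \eqref{e:PA}.

In the game of \cite{BHM}, Principal $i\in\{1,2\}$ has her own technology and makes an offer $(v_i,a_i)\in\Sigma_i$. The Agent takes the offer with the larger utility $U_i(v_i,a_i)$. In case of a tie he chooses Principal $i$ with probability $\gamma_i$, where the \emph{bias} $(\gamma_1,\gamma_2)$ satisfies $\gamma_1+\gamma_2=1$. The payoff of Principal $i$ is $\Pi_i(v_i,a_i)$ times the probability that she hires him.

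\begin{definition}
A pair of offers is an \emph{$\eps$-Nash equilibrium} if no Principal $i$ can raise her payoff by more than $\eps$ with another offer in $\Sigma_i$.
\end{definition}

\subsection{Computation of approximate equilibria}

Throughout, the accuracy $\eps$ is a negative power of two. We use two classical algorithms. First, for a fixed number of variables, the solvability of a system of polynomial inequalities with rational coefficients can be decided in polynomial time \cite{Renegar}. By bisection, $\Psi(v)$ can therefore be evaluated within $\eta$ in time polynomial in $N$, the length of $v$ and $\log(1/\eta)$. Second, a concave Lipschitz function that can be evaluated in this sense can be maximized within $\eta$ over a rational box, in polynomial time in the same sense \cite[Theorem~4.3.13]{GLS}.

\begin{prop}\label{prop:test}
There is a test that takes a technology and rationals $R,\pi$, of total length $N$, and a dyadic $\eta\in\left]0,1\right[$ with $O(\log(1/\eta))$ digits. It runs in time $\eta^{-k/2}\poly(N,\log(1/\eta))$ and does one of the following.
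\begin{enumerate}[label=(\roman*)]
\item It rejects. In this case no pair in $\Sigma$ satisfies $U\ge R$ and $\Pi\ge\pi$.
\item It accepts, and returns a rational $(v,b)\in\Sigma^{2\eta}$ with $U(v,b)\ge R-2\eta$ and $\Pi(v,b)\ge\pi-2\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Take the grid of Lemma~\ref{lem:grid} with $J$ the least integer such that $CN^4J^{-2}\le\eta$. For each grid point $b$, consider the concave Lipschitz function
\[
f_b(v):=\min\{U(v,b)-R,\ \Pi(v,b)-\pi,\ U(v,b)-\Psi(v)\}.
\]
Compute a rational $v\in I^n$ and a rational $\hat f$ with $\max_{I^n}f_b-\eta\le\hat f\le f_b(v)$. Accept and return $(v,b)$ if $\hat f\ge-2\eta$, and reject if this happens for no $b$. If some pair in $\Sigma$ satisfies $U\ge R$ and $\Pi\ge\pi$, then Lemma~\ref{lem:grid} gives a grid point with $\max f_b\ge-\eta$, so the test accepts.
\end{proof}

\begin{teo}\label{teo:upper}
Suppose that Assumption~\ref{ass:u} holds.
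\begin{enumerate}[label=(\roman*)]
\item Given two technologies, one can compute in time $\eps^{-k}\poly(N,\log(1/\eps))$ two rational contracts that, together with any optimal efforts, form an $\eps$-Nash equilibrium for every bias. The algorithm also names the Principal who hires the Agent.
\item Given a technology and a rational $R$ with $V(R)\ge0$, one can compute in the same time a number $\hat V\ge V(R)-\eps$ and a rational contract under which every optimal effort yields $U\ge R$ and $\Pi\ge\hat V$.
\item For the input in (ii), one can compute in time $\eps^{-k/2}\poly(N,\log(1/\eps))$ a number $\hat V\ge V(R)-\eps$ and a rational pair in $\Sigma^\eps$ with $U\ge R$ and $\Pi\ge\hat V$.
\end{enumerate}
\end{teo}

\begin{proof}
Suppose that the test accepts $(R,\pi)$ with $\pi\ge0$ and $\eta\le\theta/4$, and returns $(v,b)$. For $0<\delta\le1/L$, let $v^\delta$ be as in Lemma~\ref{lem:repair} and compute a rational $v'\in I^n$ with $\|v'-v^\delta\|\le\eta$. If $b'$ is optimal under $v'$, then $(v^\delta,b')\in\Sigma^{2\eta}$. Hence Lemma~\ref{lem:repair} gives
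\begin{equation}\label{e:after}
U(v',b)\ge R-3\eta+\delta\theta/2,\qquad \Pi(v',b')\ge\pi-C(\delta+\eta/\delta).
\end{equation}
In (i) and (ii) we let $\delta$ be a small constant multiple of $\eps$ and $\eta=\delta^2$, so that
\begin{equation}\label{e:after2}
\Psi(v')\ge R+\delta\theta/4,\qquad \Pi(v',b')\ge\pi-\eps/2.
\end{equation}

(i): Set $\pi=0$. We maintain an interval $[R',R'']$ such that the test accepts $R'$ for some Principal, while neither Principal has an offer with $U\ge R''$ and $\Pi\ge0$. The interval $[v_-,v_+]$ has this property: the constant wage $w_-$ makes no loss, and $U\ge v_+$ forces the wage $w_+$ almost surely. Test the midpoint for both Principals and bisect until $R''-R'<\delta\theta/4$.

A Principal accepted at $R'$ offers $v'$, and the other one offers the constant contract $R''\one$. By \eqref{e:after2}, the first hires the Agent without a tie, and both payoffs are at least $-\eps/2$. A deviation that attracts the Agent must give him at least $R''$, so no deviation has a positive payoff.

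(ii): Keep $R$ fixed and bisect on $\pi\in[0,w_+-w_-]$. This gives an accepted $\pi$ with $V(R)\le\pi+\eps/2$. Return $v'$ and $\hat V=\pi-\eps/2$.

(iii): Proceed as in (ii), with $\eta$ a small constant multiple of $\eps$ and $\delta=6\eta/\theta$, and return $(v',b)$. By \eqref{e:after}, $U(v',b)\ge R$. Since $\|v'-v\|\le C\eta$, we have $(v',b)\in\Sigma^{C\eta}$ and $\Pi(v',b)\ge\pi-C\eta$.
\end{proof}

\subsection{Optimality of the exponents}

A \emph{formula} is a binary tree whose leaves are literals and whose other nodes are AND or OR gates. Its size is its number of nodes. Our lower bounds use the following hypothesis.
\begin{equation}\label{hyp}\tag{$H$}
\begin{minipage}{0.85\textwidth}
There is no $\tau>0$ such that the satisfiability of formulas with $\nu$ variables and size $S$ can be decided in time $2^{(1-\tau)\nu}\poly(S)$.
\end{minipage}
\end{equation}
SETH \cite{IP} asserts that no $\tau>0$ works for all clause widths, even for formulas in conjunctive normal form. It therefore implies \eqref{hyp}; see \cite{AHVW} for hypotheses of this weaker type. By repeating a formula we may always assume that $S\ge\nu+2$ and that $S$ exceeds a given constant.

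\begin{definition}
A technology is \emph{regular} if $c(a)$ is a positive multiple of $a_1^2+\dots+a_k^2$, every $p_j$ is at least $1/(2n)$ on $A$, and $p_j(a')/p_j(a)$ is strictly increasing in $j$ whenever $a\le a'$ coordinatewise and $a\ne a'$.
\end{definition}

The following reduction is unconditional. It is proved in Section~\ref{sec:hard}.

\begin{teo}\label{teo:reduction}
Suppose that Assumption~\ref{ass:u} holds. From a formula with $\nu$ variables and sufficiently large size $S\ge\nu+2$, one can compute in time $\poly(S)$ a regular technology and rationals $R_0$ and $\Delta\ge2^{-\nu/k}/\poly(S)$, with $\|x\|,|R_0|,\Delta\le1/S$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If the formula is satisfiable, some $(v,a)\in\Sigma$ with $\|v\|\le1/S$ satisfies $U(v,a)=R_0$ and $\Pi(v,a)\ge\Delta$.
\item If it is not, every $(v,a)\in\Sigma$ satisfies $\Pi(v,a)\le-\Delta+L\,(R_0-U(v,a))^+$.
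\end{enumerate}
\end{teo}

To pass to the game we need a quantitative form of the sign criterion of \cite{BHM}. Let $\gamma_0$ be the smallest positive number among $\gamma_1$ and $\gamma_2$.

\begin{lem}\label{lem:winner}
Let $R\in\R$ and $\pi>0$. Suppose that Principal $i$ has an offer with $U\ge R$ and $\Pi\ge\pi$, and that every offer of her rival with $U\ge R$ has $\Pi\le-\pi$. If $\eps<\gamma_0\pi$, then Principal $i$ hires the Agent with probability one in every $\eps$-Nash equilibrium.
\end{lem}

\begin{proof}
Suppose that the rival hires him with probability $\gamma>0$, so that $\gamma\ge\gamma_0$. If her offer has $U\ge R$, her payoff is at most $-\gamma\pi$, whereas the constant wage $w_-$ secures at least $0$.

Suppose now that her offer has $U<R$. Principal $i$ receives $(1-\gamma)\Pi_i$ and can secure $\pi$. This is a gain of at least $\gamma\pi$ if $\gamma=1$ or $\Pi_i\le\pi$. In the remaining case the offers are tied and $\Pi_i>\pi$. By Lemma~\ref{lem:repair}, Principal $i$ can then break the tie with an arbitrarily small loss of profit, and again gains at least $\gamma\pi$. In every case some Principal gains more than $\eps$.
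\end{proof}

\begin{teo}\label{teo:lower}
Suppose that Assumption~\ref{ass:u} and \eqref{hyp} hold, and fix $\tau>0$ and a bias. Even for regular technologies, no algorithm does any of the following.
\begin{enumerate}[label=(\roman*)]
\item Name, in time $\eps^{-k+\tau}\poly(N)$, a Principal who hires the Agent with positive probability in some $\eps$-Nash equilibrium.
\item Approximate $V(R)$ within $\eps$ in time $\eps^{-k+\tau}\poly(N)$, given that $V(R)\ge0$.
\item Compute a number in $[V(R)-\eps,V^\eps(R)]$ in time $\eps^{-k/2+\tau}\poly(N)$, given that $V(R)\ge0$.
\end{enumerate}
\end{teo}

\begin{proof}
We may assume that $\tau<k/2$. In each case we decide satisfiability in time $\Delta^{-k+\tau}\poly(S)\le2^{(1-\tau/k)\nu}\poly(S)$, contrary to \eqref{hyp}.

(i): Give Principal 1 the technology of Theorem~\ref{teo:reduction}, and set $\xi:=\Delta/(2L)$. Give Principal 2 the same cost and a single output, within $\xi/4$ of $h(R_0)$. For large $S$ we have $h'\ge1/2$ on $[R_0-\xi,R_0+\xi]$. Hence Principal 2 earns at least $\xi/4$ by hiring the Agent at utility $R_0-\xi$, and at most $-\xi/4$ at any utility $U\ge R_0+\xi$.

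If the formula is satisfiable, adding $\xi\one$ to the contract of Theorem~\ref{teo:reduction}(i) gives Principal 1 an offer with $U=R_0+\xi$ and $\Pi\ge\Delta/2$. If it is not, all her offers with $U\ge R_0-\xi$ have $\Pi\le-\Delta/2$. Apply Lemma~\ref{lem:winner} with $\pi=\xi/4$ and $\eps$ of order $\Delta$. In every $\eps$-Nash equilibrium, Principal 1 hires the Agent in the first case and Principal 2 does in the second.

(ii): Add a fixed rational $x_0\in\left]0,w_+-\theta\right[$ to all the outputs in Theorem~\ref{teo:reduction}. For large $S$, the constant contract $R_0\one$ shows that $V(R_0)\ge0$. Now $V(R_0)\ge x_0+\Delta$ if the formula is satisfiable and $V(R_0)\le x_0-\Delta$ otherwise. Take $\eps\in\left]\Delta/4,\Delta/2\right]$.

(iii): Use the instance of (ii). Apply Lemma~\ref{lem:repair}, with $\delta=\sqrt\eps$, to a pair that attains $V^\eps(R_0)\ge0$. It yields $V^\eps(R_0)\le V(R_0)+C\sqrt\eps$. An accuracy $\eps$ of order $\Delta^2$ therefore separates the two cases.
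\end{proof}

\begin{rem}
In the game used in (i), the utility offered by Principal 2 is her contract itself. Rational contracts of polynomial length thus reveal the hiring Principal in polynomial time, by \cite{Renegar}. The lower bound consequently applies also to algorithms that only return such contracts.
\end{rem}

\section{Construction of the hard technologies}\label{sec:hard}

This section proves Theorem~\ref{teo:reduction}. The contract will store a truth assignment. The two utility levels that represent the values of a Boolean variable carry the same risk premium, so that all assignments are equally expensive. The Agent has two groups of deviations, which we call far and near, and both are discouraged by a bonus $y$. The far deviations prevent the Principal from saving on risk by using intermediate utility levels. The near deviations react only weakly to $y$, and they turn a violation of order $\sigma^2$ into a loss of order $\sigma$, where $\sigma\approx2^{-\nu/k}$.

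We start from the following encoding, which is proved in Appendix~\ref{app:formula}. For an affine function on $\R^E$ we write $g(z)=g^0+\sum_{e\in E}g^ez_e$.

\begin{lem}\label{lem:encoding}
From the formula one can compute in polynomial time a set $E$ with $|E|\ge(S-1)/2$, rationals $2^{-\nu/k-2}\le\sigma\le\sigma_e\le1/2$ for $e\in E$, a finite family $\Gc$ of affine functions on $\R^E$, and a polynomial $q(t,z)$, affine in $z\in\R^E$ and quadratic in $t\in[-1,1]^k$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $g\in\Gc\cup\{q(t,\cdot)\}$ satisfies $|g^0|\le2k$ and $|g^e|\le2\sigma_e$.
\item If the formula is satisfiable, there are $z\in\{-1,1\}^E$ and $t^\star\in[-1,1]^k$ such that $g(z)\le0$ for all $g\in\Gc$, and $q(t,z)=\sum_l(t_l-t_l^\star)^2$ for all $t$.
\item If it is not, set $G(z):=\max_{g\in\Gc}g(z)^+$. For some $P=\poly(S)$, $P\geq 1$, and all $t,z,e$,
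\[
q(t,z)\ge-P\,G(z),\qquad \max\{\sigma^2,\ \sigma_e^2(1-|z_e|)\}\le P\,\big(q(t,z)^++G(z)\big).
\]
\end{enumerate}
\end{lem}

\subsection{Parameters and coordinates}

Set
\[
n:=4(|E|+2),\qquad Q:=2(2|\Gc|+1+n^2)+1,\qquad D:=72Q^2S,\qquad \vartheta:=4^{-S}.
\]
We write $X\ll Y$ if $X/Y\to0$ as $S\to\infty$. Choose $K,\omega,\alpha,\beta$, in this order, as fixed integer powers of $S$ such that
\begin{equation}\label{e:scales}
P\ll K,\qquad \omega\ll\frac1{Kn^3D^2},\qquad \alpha\ll\omega,\qquad \beta\ll\frac{\alpha}{Kn^2},
\end{equation}
and let $\Delta:=\beta^2\sigma$. Since $\sigma\ge2^{-S}$, we have $\vartheta\ll\Delta$. All the estimates below are for $S$ large.

The function $\varphi(v):=h(v)-v$ measures the risk premium. It is convex and nonnegative, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)>0$.

Divide the outcomes $1,\dots,n$ into blocks of four consecutive ones, indexed by $E\cup\{\circ,*\}$, with block $*$ last. Let $d_e\in\R^n$ equal $(1,-1,-1,1)$ on block $e$ and $0$ elsewhere. Define $s\in\R^n$ by $s_j:=(2j-n-1)/(100n^2)$. The vectors $\one$, $s$ and $d_e$, for $e\in E\cup\{\circ,*\}$, are pairwise orthogonal.

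We now define two rational vectors $m,\varphi^\star\in\R^n$. For $e\in E$, the function $m'\mapsto\varphi(m'+\beta\sigma_e)-\varphi(m'-\beta\sigma_e)$ changes sign on $[-\beta\sigma_e,\beta\sigma_e]$. By bisection we find rationals $m_e$ and $\varphi_e^\star$ with
\begin{equation}\label{e:level}
|m_e|\le\beta\sigma_e,\qquad |\varphi(m_e\pm\beta\sigma_e)-\varphi_e^\star|\le\vartheta.
\end{equation}
On block $e$, let $m$ and $\varphi^\star$ be constant, equal to $m_e$ and $\varphi_e^\star$. Let $m$ equal $\beta(1,-1,-1,1)$ on block $\circ$ and $\alpha(1,2,3,8)$ on block $*$. On these two blocks, choose $\varphi_j^\star$ within $\vartheta$ of $\varphi(m_j)$. A bar denotes the mean of the coordinates of a vector. Set
\[
R_0:=\overline m,\qquad \kappa:=s\cdot m.
\]
Block $*$ contributes at least $14\alpha(n-7)/(100n^2)$ to $\kappa$, and the other blocks contribute at most $\beta/100$ in absolute value. Hence
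\begin{equation}\label{e:kappa}
\alpha/(10n)\le\kappa\le\alpha,\qquad |R_0|\le\|m\|=8\alpha.
\end{equation}

We describe $v\in\R^n$ by the linear functions
\begin{equation}\label{e:coordinates}
\begin{gathered}
\mu:=\frac{s\cdot v}{\kappa},\qquad y:=\frac{d_*\cdot v}{4}-\alpha\mu,\qquad \zeta_e:=\frac{d_e\cdot v}{4}\quad(e\in E\cup\{\circ\}),\\
r:=v-\mu m-yd_*-\sum_{e\in E}\zeta_ed_e.
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{e:identities}
\zeta_\circ=\beta\mu+d_\circ\cdot r/4,\qquad \overline v=\mu R_0+\overline r.
\end{equation}
To each $g\in\Gc\cup\{q(t,\cdot)\}$ we attach the linear form
\[
\hat g:=g^0\zeta_\circ+\sum_{e\in E}g^e\zeta_e/\sigma_e.
\]

\subsection{The probabilities}

A \emph{branch} is a linear form in $v$, which may depend on $t$, together with a sensitivity. We use the following ones.
\[
\begin{array}{llll}
\text{type}&\text{form}&\text{range}&\text{sensitivity}\\ \hline
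\text{target}&-2\hat q&&0\\
\text{near}&-2\hat q+\hat g-\sigma y\quad&g\in\Gc\cup\{q\}&\sigma\\
\text{far}&K\hat g-y&g\in\Gc&1\\
\text{far}&K(r_j-r_{j'})-y&1\le j,j'\le n\quad&1
\end{array}
\]
List them in the order far, near, target, near, far, so that every branch other than the target appears once on each side. The list has $Q$ entries. Let $F_i(t,v)$ and $\lambda_i$ be the form and the sensitivity of entry $i$. Each form vanishes at $v=\one$. By \eqref{e:kappa}, $\alpha|\mu|\le n\|v\|$. Together with Lemma~\ref{lem:encoding}(i), this gives
\begin{equation}\label{e:formbound}
|F_i(t,v)|\le CKn\|v\|.
\end{equation}

Partition $[0,1]$ into $Q$ consecutive cells of length $1/Q$, and call the middle third of a cell its \emph{core}. Let $\chi_i(a_1)$ be the probability that $B/D$ lies in cell $i$, where $B$ is binomial with parameters $(D,a_1)$. The $\chi_i$ are polynomials, nonnegative on $[0,1]$, with sum $1$. Hoeffding's inequality gives
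\begin{equation}\label{e:hoeffding}
\mathbb P\big(|B/D-a_1|\ge1/(6Q)\big)\le2e^{-4S}.
\end{equation}
Let $t_1(a):=\cos(20Q\arccos a_1)$, a Chebyshev polynomial, and $t_l(a):=2a_l-1$ for $l\ge2$. Since $|\arccos'|\ge1$ and $20/3>2\pi$, the function $t_1$ maps every core onto $[-1,1]$. Define
\[
F(v,a):=\sum_{i=1}^Q\chi_i(a_1)F_i(t(a),v),\qquad \lambda(a):=\sum_{i=1}^Q\chi_i(a_1)\lambda_i.
\]
By \eqref{e:formbound} and \eqref{e:hoeffding},
\begin{equation}\label{e:core}
|F(v,a)-F_i(t(a),v)|\le\vartheta^2\qquad\text{if }\|v\|\le1\text{ and }a_1\text{ lies in core }i.
\end{equation}

The probabilities and the cost are defined by
\begin{equation}\label{e:technology}
p(a)\cdot v:=\overline v+\overline a\,(s\cdot v)+\omega F(v,a)\quad(v\in\R^n),\qquad c(a):=\kappa\,\overline a.
\end{equation}
In the final technology each $a_l$ is replaced by $a_l^2$, which makes the cost quadratic. This substitution is an order-preserving bijection of $A$, so we carry out the analysis in the coordinates of \eqref{e:technology}. In these coordinates,
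\begin{equation}\label{e:U}
U(v,a)=\overline v+\kappa(\mu-1)\overline a+\omega F(v,a).
\end{equation}

\begin{lem}\label{lem:mlrp}
We have $\sum_jp_j=1$ and $|np_j-1|\le1/50$ on $A$. Moreover, $p_j(a')/p_j(a)$ is strictly increasing in $j$ whenever $a\le a'$ and $a\ne a'$.
\end{lem}

\begin{proof}
Taking $v=\one$ in \eqref{e:technology} gives the sum. Write $p_j=p_j^0+\omega f_j$, where $p_j^0=1/n+\overline as_j$. Then $|np_j^0-1|\le1/100$ and $|f_j|\le CKn$, which gives the second claim by \eqref{e:scales}. The polynomial $f_j$ has degree at most $2D$ in each variable, so Markov's inequality yields $|\partial_lf_j|\le CKnD^2$. Therefore
\[
|\partial_l\log p_j-\partial_l\log p_j^0|\le C\omega Kn^2D^2\ll\frac1n,
\]
whereas
\[
\partial_l\log p_{j+1}^0-\partial_l\log p_j^0=\frac{s_{j+1}-s_j}{kn\,p_j^0p_{j+1}^0}\ge\frac1{60kn}.
\]
Thus $\partial_l\log p_j$ is strictly increasing in $j$, for every $l$. Integrate from $a$ to $a'$.
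\end{proof}

\subsection{The outputs}

Let $\one_*$ be the indicator of block $*$. Choose $c_1,c_2$ so that $\iota:=(1,2,\dots,n)-c_1\one_*-c_2\one$ is orthogonal to $s$ and to $\one$. Then $c_1=n(n^2-1)/(24(n-4))$, $\|\iota\|\le Cn^2$, and $\iota$ is orthogonal to every $d_e$. Set
\[
\psi:=m-\beta d_\circ+\tfrac\alpha4d_*+3\beta\iota,\qquad x:=\psi+\varphi^\star+2\Delta\one.
\]
Outside block $*$, the outputs are $O(\beta n^2)$, and each exceeds the previous one by at least $3\beta-2\beta-C\beta^2>0$. On block $*$ they equal $\frac\alpha4(5,7,11,33)+O(\alpha^2+\beta n^2)$. Hence the outputs are strictly increasing and $\|x\|\le C\alpha\le1/S$. By Lemma~\ref{lem:mlrp}, the final technology is regular. All its data are rational and computable in time $\poly(S)$.

The coordinates \eqref{e:coordinates} of $\psi$ are $\mu=1$, $y=\alpha/4$, $\zeta_e=0$ for all $e\in E\cup\{\circ\}$, and $r=\beta(3\iota-d_\circ)$. At $\psi$, the target form is therefore $0$, the near forms equal $-\sigma\alpha/4$, and the far forms equal $-\alpha/4+O(K\beta n^2)$. It follows that
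\begin{equation}\label{e:outputloss}
\alpha\lambda(a)/8\le-F(\psi,a)\le\alpha\lambda(a)/2.
\end{equation}
Define the excess risk premium $\Rc(v,a):=p(a)\cdot(\varphi(v)-\varphi^\star)$. Since $\overline\psi=R_0$, formula \eqref{e:U} applied to $\psi$ gives, for all $v\in\R^n$ and $a\in A$,
\begin{equation}\label{e:surplus}
U(v,a)+\Pi(v,a)=R_0+2\Delta+\omega F(\psi,a)-\Rc(v,a).
\end{equation}

\subsection{Satisfiable formulas}

\begin{proof}[Proof of Theorem~\ref{teo:reduction}(i)]
Take $z$ and $t^\star$ from Lemma~\ref{lem:encoding}(ii), and set
\[
v:=m+\vartheta d_*+\beta\sum_{e\in E}\sigma_ez_ed_e.
\]
Then $\mu=1$, $y=\vartheta$, $r=0$ and $\hat g=\beta g(z)$ for $g\in\Gc\cup\{q(t,\cdot)\}$. Hence $F_i(t,v)\le-\lambda_i\vartheta$ for all $i$ and $t$, and $U(v,\cdot)=R_0+\omega F(v,\cdot)$.

There is an effort $b$ with $t(b)=t^\star$ and $b_1$ in the core of the target. By \eqref{e:core}, $F(v,b)\ge-\vartheta^2$. An optimal effort $a$ therefore satisfies $-\vartheta^2\le F(v,a)\le-\lambda(a)\vartheta$, so that $\lambda(a)\le\vartheta$ and $|U(v,a)-R_0|\le\vartheta^2$. By the choice of $m$ and $\varphi^\star$, we also have $\Rc(v,a)\le C\vartheta$. Now \eqref{e:outputloss} and \eqref{e:surplus} give $\Pi(v,a)\ge2\Delta-C\vartheta$. Adding $(R_0-U(v,a))\one$ to $v$ keeps $a$ optimal, and yields $U=R_0$ and $\Pi\ge\Delta$. The resulting contract has norm at most $C\alpha\le1/S$, so it lies in $I^n$.
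\end{proof}

\subsection{Unsatisfiable formulas}

Suppose that the formula is unsatisfiable. In the next three lemmas, $v\in\R^n$ and $a\in A$ satisfy
\begin{equation}\label{e:standing}
U(v,a)=\Psi(v)=R_0,\qquad\|v\|\le1,\qquad\lambda(a)<1/2.
\end{equation}
We write $t:=t(a)$, evaluate all the forms at $(t,v)$, and set $Y:=y^++2\vartheta^2$. The first lemma shows that, because each branch has two copies, the trend in \eqref{e:U} cannot be used to discourage it.

\begin{lem}\label{lem:deviation}
If $\lambda(a)<\lambda_i/2$, then $F(v,a)\ge F_i+K\alpha|\mu-1|-\vartheta^2$.
\end{lem}

\begin{proof}
Consider the left copy of the branch of entry $i$. That entry and all the earlier ones have sensitivity at least $\lambda_i$, so their total weight at $a_1$ is less than $1/2$. By \eqref{e:hoeffding}, $a_1$ lies at least $1/(6Q)$ to the right of the core of this copy. Likewise, $a_1$ lies at least $1/(6Q)$ to the left of the core of the right copy.

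Use the right copy if $\mu\ge1$ and the left copy otherwise. Choose $b_1$ in its core so that $b:=(b_1,a_2,\dots,a_k)$ satisfies $t(b)=t$. From $U(v,a)\ge U(v,b)$, \eqref{e:U} and \eqref{e:core},
\[
F(v,a)\ge F_i-\vartheta^2+\frac{\kappa|\mu-1|}{6kQ\omega}.
\]
Finally, $\kappa/(6kQ\omega)\ge K\alpha$ by \eqref{e:scales} and \eqref{e:kappa}.
\end{proof}

Next, the far branches force any saving of risk to be more than offset by the bonus.

\begin{lem}\label{lem:risk}
We have $|\zeta_\circ-\beta|\le2Y/K$ and $\Rc(v,a)\ge\varphi''(0)\,\alpha Y/n-C\vartheta$.
\end{lem}

\begin{proof}
\emph{Step 1: the violations are bounded by the bonus.} Set
\[
M:=\max\Big\{\max_{g\in\Gc}\hat g,\ \max_{j,j'}(r_j-r_{j'})\Big\}+\alpha|\mu-1|\ge0,\qquad z_e:=\frac{\zeta_e}{\beta\sigma_e}\quad(e\in E).
\]
By \eqref{e:identities}, $|\zeta_\circ-\beta|\le M$. Since $\hat g=\beta g(z)+g^0(\zeta_\circ-\beta)$, Lemma~\ref{lem:encoding} gives
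\begin{equation}\label{e:compare}
\beta G(z)\le CM,\qquad|\hat q-\beta q(t,z)|\le CM,\qquad\hat q^-\le CPM.
\end{equation}
Lemma~\ref{lem:deviation} applies to all the far branches, so
\begin{equation}\label{e:Flow}
F(v,a)\ge KM-y-\vartheta^2.
\end{equation}
Every far form is at most $KM-y$, and the far entries have total weight less than $1/2$. Hence the target form or some near form is at least $KM-y-2\vartheta^2$. On the other hand, each of those forms is at most
\[
-\min\{\hat q,2\hat q\}+M+\sigma y^-=-|\hat q|+3\hat q^-+M+\sigma y^-.
\]
Using \eqref{e:compare}, $P\ll K$ and $\sigma\le1/2$, we obtain
\begin{equation}\label{e:penalty}
\tfrac K2M+|\hat q|+\tfrac12y^-\le Y.
\end{equation}
This proves the first claim. It also gives $y^-\le4\vartheta^2$, and so $y\ge Y-6\vartheta^2$.

\emph{Step 2: the level of the contract.} By \eqref{e:Flow}, \eqref{e:penalty} and the upper bounds on the forms just used, $|F(v,a)|\le CY$. By \eqref{e:identities} and \eqref{e:U}, the equality $U(v,a)=R_0$ reads
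\[
\overline r=-(\mu-1)(R_0+\kappa\overline a)-\omega F(v,a).
\]
Hence $|\overline r|\le CM+C\omega Y\le CY/K$. Since $\|r\|\le|\overline r|+M$, the vector $\tilde r:=r+(\mu-1)m$ satisfies
\begin{equation}\label{e:shape}
v=m+yd_*+\sum_{e\in E}\zeta_ed_e+\tilde r,\qquad\|\tilde r\|\le CY/K.
\end{equation}

\emph{Step 3: the risk premium.} On block $*$ we have $\varphi'(m_j)=(1+o(1))\varphi''(0)m_j$ and $|np_j-1|\le1/50$. Since $1-2-3+8=4$,
\[
3\varphi''(0)\frac\alpha n\le\sum_{j\in *}p_j(a)\varphi'(m_j)(d_*)_j\le C\frac\alpha n.
\]
By convexity and \eqref{e:shape}, block $*$ contributes to $\Rc(v,a)$ at least
\[
\sum_{j\in *}p_j(a)\varphi'(m_j)\big(y(d_*)_j+\tilde r_j\big)-\vartheta\ge2\varphi''(0)\frac{\alpha Y}n-C\vartheta.
\]
On block $\circ$, convexity gives $\varphi(v_j)-\varphi_j^\star\ge-C\beta\|\tilde r\|-\vartheta$.

Now let $j$ belong to a block $e\in E$. The interval $[m_e-\beta\sigma_e,m_e+\beta\sigma_e]$ contains $0$. On it $\varphi$ is $C\beta\sigma_e$-Lipschitz, and outside its interior $\varphi\ge\varphi_e^\star-\vartheta$, by \eqref{e:level}. The point $v_j=m_e\pm\beta\sigma_ez_e+\tilde r_j$ is within $\beta\sigma_e(1-|z_e|)^++\|\tilde r\|$ of the complement of this interior. Therefore
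\[
\varphi(v_j)-\varphi_e^\star\ge-C\beta\big(\beta\sigma_e^2(1-|z_e|)^++\|\tilde r\|\big)-\vartheta\ge-C\beta PY-\vartheta,
\]
where the last step uses Lemma~\ref{lem:encoding}(iii), \eqref{e:compare} and \eqref{e:penalty}. Since $\beta P\ll\alpha/n$, summing with the weights $p_j(a)$ proves the second claim.
\end{proof}

The last lemma is the amplification step.

\begin{lem}\label{lem:amplify}
If $\lambda(a)<\sigma/2$, then $Y\ge\beta\sigma/(8P)$.
\end{lem}

\begin{proof}
We may assume that $Y\le\beta$, so that $\zeta_\circ\ge\beta/2$ by Lemma~\ref{lem:risk}. Set $\tilde z_e:=\zeta_e/(\zeta_\circ\sigma_e)$. Then $\hat g=\zeta_\circ g(\tilde z)$, and Lemma~\ref{lem:encoding}(iii) provides $g\in\Gc\cup\{q(t,\cdot)\}$ with
\[
\hat g\ge\beta\sigma^2/(4P).
\]
Let $F^{\max}$ be the largest of the near and far forms. Lemma~\ref{lem:deviation} now applies to all of them, so $F(v,a)\ge F^{\max}-\vartheta^2$. The target has weight greater than $1/2$, and hence
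\[
-2\hat q\ge F^{\max}-2\vartheta^2\ge-2\hat q+\hat g-\sigma y-2\vartheta^2.
\]
Thus $\sigma y\ge\beta\sigma^2/(4P)-2\vartheta^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:reduction}(ii)]
Adding $(R_0-U(v,a))\one$ to a contract does not change the optimal efforts, and lowers the profit by at most $L(R_0-U(v,a))^+$. So it suffices to prove that $\Pi(v,a)\le-\Delta$ for every $v\in\R^n$ and $a\in A$ with $U(v,a)=\Psi(v)=R_0$. By \eqref{e:outputloss} and \eqref{e:surplus}, this follows from
\begin{equation}\label{e:goal}
\omega\alpha\lambda(a)/8+\Rc(v,a)\ge3\Delta=3\beta^2\sigma.
\end{equation}
Recall that $\varphi\ge0$ and $\|\varphi^\star\|\le C\alpha^2$. We bound the left side of \eqref{e:goal} from below in four cases.
\begin{itemize}[leftmargin=2em]
\item If $\|v\|>1$, it is at least $\min\{\varphi(-1),\varphi(1)\}/(2n)-C\alpha^2$.
\item If $\lambda(a)\ge1/2$, it is at least $\omega\alpha/16-C\alpha^2$.
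\item If \eqref{e:standing} holds and $\lambda(a)\ge\sigma/2$, it is at least $\omega\alpha\sigma/16-C\vartheta$, by Lemma~\ref{lem:risk}.
\item If \eqref{e:standing} holds and $\lambda(a)<\sigma/2$, it is at least $\varphi''(0)\alpha\beta\sigma/(8Pn)-C\vartheta$, by Lemmas~\ref{lem:risk} and~\ref{lem:amplify}.
\end{itemize}
Each of these bounds exceeds $3\beta^2\sigma$, by \eqref{e:scales} and $\vartheta\ll\Delta$.
\end{proof}

\begin{rem}
The wage bounds play no role in this gap. The last proof covers all $v\in\R^n$ and any convex, nondecreasing, $L$-Lipschitz extension of $h$. The extension by tangent lines lies below the inverse of any concave, strictly increasing extension of $u$. Hence Theorem~\ref{teo:reduction} and Theorem~\ref{teo:lower}(ii) remain valid on a larger wage interval, bounded or not, such as the one in the exponential example of \cite{BHM}.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

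For polynomial technologies, a fixed utility function satisfying Assumption~\ref{ass:u} and effort of fixed dimension $k$, a grid search with a final correction of the contract approximates optimal contracts and Nash equilibria at the rate $\eps^{-k}$. Under SETH this exponent is optimal, and monotone likelihood ratios and a quadratic cost do not improve it. In particular, however quickly the outer iterations of \cite{BHM} converge, no inner solver can lower the worst-case exponent of the whole procedure. For the contracting problem, half of the exponent is due to the requirement that the Agent optimize exactly.

These are worst-case statements. The number of outcomes and the degrees of the hard technologies grow with the formula, so the lower bound says nothing about a fixed technology, such as the three-outcome binomial examples of \cite{BHM}. Our proof also uses risk aversion. We leave open the exponent for binomial technologies with many trials, and for a risk-neutral Agent with limited liability.

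\appendix

\section{Perturbations of contracts and efforts}

The first lemma adapts \cite[Proposition~A.4]{DRT} to a risk-averse Agent. He receives, in units of utility, a small share of the Principal's profit.

\begin{lem}\label{lem:repair}
For $v\in I^n$ and $0<\delta\le1/L$, set $v^\delta:=v+\delta(x+\theta\one-h(v))$. Then $v^\delta\in I^n$, $\|v^\delta-v\|\le C\delta$, and
\begin{equation}\label{e:share}
U(v^\delta,b)=U(v,b)+\delta(\Pi(v,b)+\theta)\qquad\text{for all }b\in A.
\end{equation}
If $(v,a)\in\Sigma^\rho$ and $(v^\delta,b)\in\Sigma^{\rho'}$, then $\Pi(v^\delta,b)\ge\Pi(v,a)-(\rho+\rho')/\delta-C\delta$.
\end{lem}

\begin{proof}
The map $v_j\mapsto v_j^\delta$ is nondecreasing, because $\delta L\le1$. Since $x_j+\theta\in W$, its value at $v_-$ is at least $v_-$ and its value at $v_+$ is at most $v_+$. Hence $v^\delta\in I^n$. The bound on $v^\delta-v$ and \eqref{e:share} follow from the definition. Inserting \eqref{e:share} into $U(v^\delta,b)\ge U(v^\delta,a)-\rho'$ gives
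\[
\delta\big(\Pi(v,b)-\Pi(v,a)\big)\ge U(v,a)-U(v,b)-\rho'\ge-\rho-\rho'.
\]
Finally, $|\Pi(v^\delta,b)-\Pi(v,b)|\le L\|v^\delta-v\|$.
\end{proof}

\begin{lem}\label{lem:grid}
For every $(v,a)\in\Sigma$ and every integer $J\ge1$, there is $b\in\{0,1/J,\dots,1\}^k$ such that
\[
U(v,b)\ge U(v,a)-CN^4J^{-2},\qquad\Pi(v,b)\ge\Pi(v,a)-CN^4J^{-2}.
\]
\end{lem}

\begin{proof}
If $a_l\in\{0,1\}$, set $b_l:=a_l$. Otherwise $\partial_lU(v,a)=0$, and we round $a_l$ up if $\partial_l\Pi(v,a)\ge0$ and down if not. In the Taylor expansions at $a$, the first-order term then vanishes for $U$ and is nonnegative for $\Pi$. By Markov's inequality, a polynomial of degree at most $N$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2N^2$ there. Since $|U|,|\Pi|\le C$, all their second derivatives in $a$ are bounded by $CN^4$, which controls the remainders.
\end{proof}

\section{Encoding of Boolean formulas}\label{app:formula}

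\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Add unused variables so that there are $k$ groups of $\ell:=\lceil\nu/k\rceil$ variables. Set $\sigma_i:=(\ell/(2\ell+1))^i$ for $1\le i\le\ell$, and $\sigma:=\sigma_\ell\ge2^{-\ell-1}$. Summing the geometric series gives
\begin{equation}\label{e:gap}
\sigma_i-\sum_{j>i}\sigma_j\ge\frac{\sigma_i}{\ell+1},\qquad\sum_i\sigma_i<1.
\end{equation}

\emph{Products.} Consider one group, with Boolean values $b_1,\dots,b_\ell\in\{-1,1\}$, where $1$ means true. For $1\le i\le j\le\ell$, introduce a coordinate $z_{ij}$ of weight $\sigma_j$, which stands for $b_ib_{i+1}\cdots b_j$. Include in $\Gc$ the affine functions that express
\begin{equation}\label{e:products}
\sigma_i(|z_{ii}|-1)\le0,\qquad\sigma_j\big(|z_{ij}-\varsigma z_{i+1,j}|-1+\varsigma z_{ii}\big)\le0\quad(i<j,\ \varsigma=\pm1),
\end{equation}
two functions for each absolute value. Set $T_i:=\sum_{j\ge i}\sigma_jz_{ij}$, with $T_{\ell+1}:=0$, and $\Lambda:=\sum_i(\sigma_i^2+2\sigma_iT_{i+1})$. By telescoping,
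\begin{equation}\label{e:telescope}
\Lambda-T_1^2=\sum_{i=1}^\ell(\sigma_i+T_{i+1}-T_i)(\sigma_i+T_{i+1}+T_i).
\end{equation}
Using a superscript for the group, define
\[
q(t,z):=\sum_{l=1}^k\big(t_l^2-2t_lT_1^{(l)}+\Lambda^{(l)}\big)=\sum_{l=1}^k\Big((t_l-T_1^{(l)})^2+\Lambda^{(l)}-(T_1^{(l)})^2\Big).
\]

\emph{Gates.} For each gate $o$, introduce a coordinate $z_o$ of weight $\sigma$ and set $\tv(o):=(1+z_o)/2$. For a leaf $o$, set $\tv(o):=(1\pm z_{ii})/2$ according to its literal. If $o$ has children $o'$ and $o''$, include in $\Gc$ the functions
\[
\begin{cases}
\sigma(\tv(o)-\tv(o'))\ \text{ and }\ \sigma(\tv(o)-\tv(o'')),&\text{if $o$ is an AND gate},\\
\sigma(\tv(o)-\tv(o')-\tv(o'')),&\text{if $o$ is an OR gate}.
\end{cases}
\]
Include also $\sigma(1-\tv(\mathrm{root}))$. The set $E$ consists of the product and gate coordinates, and $\sigma_e$ is the weight of $e$.

(i): This is read off the definitions, using $\sigma\le\sigma_j\le\sigma_i$ for $i\le j$.

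(ii): Give every coordinate its intended value under a satisfying assignment. All the constraints hold, and $T_i=b_i(\sigma_i+T_{i+1})$, so \eqref{e:telescope} vanishes. Take $t_l^\star:=T_1^{(l)}$, which lies in $[-1,1]$ by \eqref{e:gap}.

(iii): Fix $(t,z)$ and write $G:=G(z)$. We first move the product coordinates to a point $z'$ that satisfies \eqref{e:products}. The four constraints attached to a pair $i<j$ say that
\[
|z_{ii}+z_{i+1,j}|-1\le z_{ij}\le1-|z_{ii}-z_{i+1,j}|.
\]
This is a nonempty subinterval of $[-1,1]$ whenever $z_{ii},z_{i+1,j}\in[-1,1]$. Let $z'_{ii}$ be the projection of $z_{ii}$ onto $[-1,1]$. Then, for $i=j-1,\dots,1$, let $z'_{ij}$ be the projection of $z_{ij}$ onto the interval determined by $z'_{ii}$ and $z'_{i+1,j}$. We have $|z_{ii}-z'_{ii}|\le G/\sigma_i$ and $|z_{ij}-z'_{ij}|\le|z_{i+1,j}-z'_{i+1,j}|+2G/\sigma_j$. Hence
\begin{equation}\label{e:projection}
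\sigma_j|z_{ij}-z'_{ij}|\le2\ell G,\qquad|q(t,z)-q(t,z')|\le4\ell|E|G.
\end{equation}

At $z'$, for $\varsigma=\pm1$, \eqref{e:gap} and \eqref{e:products} give
\[
\sigma_i+T_{i+1}-\varsigma T_i=\sigma_i(1-\varsigma z'_{ii})+\sum_{j>i}\sigma_j(z'_{i+1,j}-\varsigma z'_{ij})\ge\frac{\sigma_i}{\ell+1}(1-\varsigma z'_{ii})\ge0.
\]
Let $Z\ge0$ be the sum of $\sigma_i^2(1-|z'_{ii}|)$ over all groups and all $i$. By \eqref{e:telescope} and \eqref{e:projection},
\begin{equation}\label{e:qlow}
q(t,z)\ge\frac Z{(\ell+1)^2}-4\ell|E|G,
\end{equation}
which proves the first inequality in (iii).

Taking $\varsigma$ to be the sign of $z'_{ii}$ in \eqref{e:products} gives $1-|z'_{ij}|\le(1-|z'_{ii}|)+(1-|z'_{i+1,j}|)$. By induction, $\sigma_j^2(1-|z'_{ij}|)\le Z$. Hence, by \eqref{e:projection} and \eqref{e:qlow},
\begin{equation}\label{e:almostboolean}
\sigma_j^2(1-|z_{ij}|)\le H:=Z+2\ell G\le\poly(S)\,\big(q(t,z)^++G\big).
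\end{equation}

Finally, evaluate the formula at the assignment given by the signs of the $z_{ii}$, with an arbitrary choice at $0$. A false leaf has $\tv=(1-|z_{ii}|)/2\le H/\sigma^2$. Each inequality between truth values is violated by at most $G/\sigma\le H/\sigma^2$. By induction, a false node whose subtree has $S'$ nodes satisfies $\tv\le S'H/\sigma^2$. The root is false, so $1\le(S+1)H/\sigma^2$. This bounds $\sigma^2$ as required. It also bounds $\sigma_e^2(1-|z_e|)\le\sigma^2$ for the gate coordinates, while \eqref{e:almostboolean} covers the product coordinates.
\end{proof}

\end{document}
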